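\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the Error Exponent Bound for Data Compression
Based Signal Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of Ma's lower bound on the error exponent of
parameter estimation in blind signal classification. The bound applies
to independent real samples from a Gaussian mixture, and to sets of
parameters whose variances are bounded away from zero. The proof
conditions on the approximate value of the estimate and perturbs one
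randomly chosen sample. It needs no optimality conditions, no
quantization of the signal, and no method of types. It holds for any
fixed number of classes and any hard or soft membership rule.
\end{abstract}

\section{Introduction}

This paper is concerned with the accuracy of blind signal
classification. Each of $N$ real samples $X_1,\ldots,X_N$ comes from
one of $J$ Gaussian information sources, and the observer knows neither
the source parameters nor the origin of any sample. A classifier divides
the samples into $J$ classes. The weights, means and variances of these
classes form an estimate $\widehat{\Theta}$ of the source parameters.
The question is how fast the probability that $\widehat{\Theta}$ falls
in a given set $\cD$ decays with $N$.

In \cite{ma09}, Ma proposed choosing the classes so that the signal is
compressed as efficiently as possible. His main result on this method
\cite[Theorem IV.3]{ma10} is a single-letter lower bound $E_b(\cD)$ on
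the exponent of $\PP(\widehat{\Theta}\in\cD)$, for $J=2$ and for sets
$\cD$ on which the variances are bounded away from zero. The only
earlier proof known to us is the one sketched there. It describes the
optimal classes by the KKT conditions, quantizes the signal on a growing
alphabet, and relates the type of the quantized signal to
$\widehat{\Theta}$. It then counts types, converts types back into
densities, and passes to the limit through two relaxed constraint sets.

A different approach to large deviations goes back to Csisz\'ar
\cite{csiszar84}, who bounded the probability of an event through the
law of one sample conditioned on that event. Recent accounts are given
in \cite{bal20,bal26}. This approach handles convex sets of
distributions directly, and it is standard to treat other sets by
covering them with small convex pieces \cite{dembo}. In the usual
argument, the resulting exponent is an infimum over the closure of the
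set. No closure appears in the definition of $E_b(\cD)$, and $\cD$ need
not be closed or bounded, so a further step is required.

In this paper, we prove Ma's bound by Csisz\'ar's approach. We condition
on $\widehat{\Theta}$ lying in a small cell and pick one sample at
random. With a small probability, we replace this sample by a point near
the mean of its class. The law of the result satisfies the constraint
that defines $E_b(\cD)$ exactly, and the bound follows. The only
information inequalities used are the nonnegativity and the convexity
of divergence. From \cite{ma10} we keep two elementary ideas: discarding
very large samples, and bounding a mixture from below by one of its
components.

The argument does not depend on how the classes are chosen, and it is
the same for every fixed $J$. It also gives a bound at finite $N$, with
a polynomial factor in front of $e^{-NE_b(\cD)}$ and a
superexponentially small remainder. The other results of \cite{ma10} are
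neither used nor reproved here.

Notation: $H(\cdot)$ is the entropy of a probability vector or the
differential entropy of a density, and $D(\cdot\|\cdot)$ is the
information divergence, all in nats. The law of a random variable $Y$ is
$P_Y$, and we identify a law with its density. The infimum of the empty
set is $+\infty$.

The paper is arranged as follows. Section \ref{sec_algorithm} recalls
the model and the algorithm. Section \ref{sec_condition} defines
$E_b(\cD)$ and gives a sufficient condition for its constraint. Section
\ref{sec_exponent} proves the bound, and Section \ref{sec_conclusion}
concludes.

\section{Signal Model and Classification Algorithm}
\label{sec_algorithm}

For $\Theta=(\alpha_i,\mu_i,\sigma_i)_{i=1}^J$, where $(\alpha_i)$ is a
probability vector and $\sigma_i>0$, let
\begin{align}
\label{eq_mixture}
P_\Theta(x)=\sum_{i=1}^{J}\frac{\alpha_i}{\sqrt{2\pi}\sigma_i}
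\exp\left(-\frac{(x-\mu_i)^2}{2\sigma_i^2}\right).
\end{align}
Such a density is bounded above, and is bounded below by a multiple of a
Gaussian density. Hence $|\ln P_\Theta(x)|$ is at most a constant times
$1+x^2$. The samples $X_1,\ldots,X_N$ are independent with common
density $P^\ast=P_{\Theta^\ast}$.

A classification is described by memberships $m_{ni}\geq 0$ with
$\sum_i m_{ni}=1$ for each $n$. The estimate $\widehat{\Theta}$ is
determined by
\begin{align}
\label{eq_estimate}
&\widehat{\alpha}_i=\frac1N\sum_n m_{ni},\qquad
\widehat{\alpha}_i\widehat{\mu}_i=\frac1N\sum_n m_{ni}X_n,\notag\\
&\widehat{\alpha}_i\widehat{\sigma}_i^2
=\frac1N\sum_n m_{ni}(X_n-\widehat{\mu}_i)^2 .
\end{align}
The algorithm of \cite{ma09} seeks memberships that minimize
\begin{align}
G=e^{2H(\widehat{\alpha}_1,\ldots,\widehat{\alpha}_J)}
\prod_{i=1}^{J}(\widehat{\sigma}_i^2)^{\widehat{\alpha}_i}.
\end{align}
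We use only \eqref{eq_estimate}. Thus the $m_{ni}$ may be produced from
the samples by any measurable rule, deterministic or randomized.

\begin{remark}
This generality matters. A class consisting of one sample gives $G=0$.
So for $J\geq2$ an unrestricted global minimizer has a class of zero
variance, and its estimate never lies in a set with variances bounded
away from zero. The same degeneracy is familiar for classification
likelihoods \cite{blomer}. We make no use of it. Our proof applies
equally to local minimizers, to minimizers under a variance constraint,
and to the randomly rounded solutions of \cite{ma09}.
\end{remark}

\section{Sufficient Condition for Feasible Distributions}
\label{sec_condition}

In this section, we recall the exponent of \cite{ma10} and show that its
constraint follows from a second moment inequality.

Fix $B_\sigma>0$, and let $\cD$ be a set of parameters all of which
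satisfy $\sigma_i^2\geq B_\sigma$ for every $i$. Put
\begin{align}
h(\Theta)=H(\alpha_1,\ldots,\alpha_J)
+\sum_{i=1}^{J}\frac{\alpha_i}{2}\ln(2\pi e\sigma_i^2).
\end{align}
Let $\cF(\cD)$ be the set of densities $P$ such that
\begin{align}
D(P\|P_\Theta)+H(P)\leq h(\Theta)\quad\mbox{for some }\Theta\in\cD,
\end{align}
and define
\begin{align}
E_b(\cD)=\inf_{P\in\cF(\cD)}D(P\|P^\ast).
\end{align}
The mean and variance of a class of weight zero affect neither
$P_\Theta$ nor $h(\Theta)$. We set them to $0$ and $B_\sigma$, both in
$\widehat{\Theta}$ and in the members of $\cD$. Finally, define the
normalized distortion
\begin{align}
d_\Theta(x,i)=(x-\mu_i)^2/\sigma_i^2 .
\end{align}

\begin{lemma}
\label{lem_feasible}
Let $\Theta\in\cD$. Let $Y$ be a real random variable and $K$ a random
label such that $\PP(K=i)=\alpha_i$ for all $i$ and
$\EE\, d_\Theta(Y,K)\leq1$. Then $E_b(\cD)\leq D(P_Y\|P^\ast)$.
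\end{lemma}
\begin{IEEEproof}
We may assume that $D(P_Y\|P^\ast)$ is finite, so that $Y$ has a
density. The hypothesis gives $\EE Y^2<\infty$, and therefore
$H(P_Y)=-\EE\ln P^\ast(Y)-D(P_Y\|P^\ast)$ is finite. Keeping only the
$K$-th term of \eqref{eq_mixture}, we get
\begin{align}
&D(P_Y\|P_\Theta)+H(P_Y)=-\EE\ln P_\Theta(Y)\notag\\
&\quad\leq\EE\left[-\ln\alpha_K+\tfrac12\ln(2\pi\sigma_K^2)
+\tfrac12 d_\Theta(Y,K)\right]\notag\\
&\quad\leq h(\Theta).
\end{align}
Thus $P_Y\in\cF(\cD)$.
\end{IEEEproof}

\section{Error Exponent of the Estimated Parameters}
\label{sec_exponent}

In this section, we prove the bound. We first record Csisz\'ar's
inequality \cite{csiszar84}, together with its proof.

\begin{lemma}
\label{lem_event}
Let $A$ be an event with $\PP(A)>0$, and let $Q$ be the average over
$n$ of the conditional laws of $X_n$ given $A$. Then
$\PP(A)\leq e^{-ND(Q\|P^\ast)}$.
\end{lemma}
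\begin{IEEEproof}
The joint density $V$ of the samples given $A$ is at most
$\prod_nP^\ast(x_n)/\PP(A)$. In particular $Q\leq P^\ast/\PP(A)$, so
$D(Q\|P^\ast)$ is finite. Hence
\begin{align}
0&\leq D(V\|Q^{\otimes N})\notag\\
&\leq-\ln\PP(A)-\sum_n\EE\left[\ln\frac{Q(X_n)}{P^\ast(X_n)}
\,\Big|\,A\right]\notag\\
&=-\ln\PP(A)-ND(Q\|P^\ast),
\end{align}
which is the claim.
\end{IEEEproof}

\begin{theorem}
\label{thm_main}
Let the samples be i.i.d.\ with Gaussian mixture density
$P_{\Theta^\ast}$, and let $\widehat{\Theta}$ be given by
\eqref{eq_estimate} under any membership rule. Let $\cD$ be any set of
parameters with all variances at least $B_\sigma>0$, such that
$\{\widehat{\Theta}\in\cD\}$ is an event. There are positive constants
$c$ and $N_0$, depending only on $J$, $B_\sigma$ and $\Theta^\ast$, such
that for $N\geq N_0$,
\begin{align}
\label{eq_finite}
\PP(\widehat{\Theta}\in\cD)\leq cN^{16J}e^{-NE_b(\cD)}+e^{-N^2/c}.
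\end{align}
In particular,
\begin{align}
\label{eq_exponent}
\liminf_{N\to\infty}-\frac1N\ln\PP(\widehat{\Theta}\in\cD)\geq E_b(\cD).
\end{align}
\end{theorem}

\begin{IEEEproof}
All constants, including those in $O(\cdot)$, depend only on $J$,
$B_\sigma$ and $\Theta^\ast$, and $N$ is large in terms of them.

\emph{Step 1: condition on a cell.}
Let $\cO_N$ be the event that $|X_n|>N$ for some $n$. Since $P^\ast$ has
Gaussian tails, $\PP(\cO_N)\leq N\PP(|X_1|>N)\leq e^{-N^2/c}$. If
$\widehat{\Theta}\in\cD$ and $\cO_N$ fails, then the coordinates
$(\widehat{\alpha}_i,\widehat{\mu}_i,\widehat{\sigma}_i^{-2})_{i=1}^J$
of $\widehat{\Theta}$ lie in the box
\begin{align}
\big([0,1]\times[-N,N]\times[0,1/B_\sigma]\big)^J .
\end{align}
Divide this box into $O(N^{16J})$ cells with sides at most $N^{-5}$. Fix
a cell, and let $A$ be the event that $\cO_N$ fails and
$\widehat{\Theta}$ lies both in $\cD$ and in this cell. By the union
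bound, it suffices to prove
\begin{align}
\label{eq_cell}
\PP(A)\leq e^{-NE_b(\cD)+O(1)}.
\end{align}
We may assume $\PP(A)>0$, and so we can fix a point $\Theta\in\cD$ in
the cell. In Steps 2 and 3, all laws and expectations are conditional
on $A$.

\emph{Step 2: pick one sample.}
Given the samples and the memberships, draw a pair $(T,\widehat{K})$
equal to $(n,i)$ with probability $m_{ni}/N$, and put $X=X_T$. The index
$T$ is uniform and independent of the samples, so $X$ has the law $Q$ of
Lemma \ref{lem_event}. By \eqref{eq_estimate},
\begin{align}
\label{eq_one}
\EE\,d_{\widehat{\Theta}}(X,\widehat{K})
=\EE\sum_i\widehat{\alpha}_i=1 .
\end{align}
The label $\widehat{K}$ equals $i$ with probability
$\EE\widehat{\alpha}_i$, which is within $N^{-5}$ of $\alpha_i$. By
moving the surplus probability from the labels that are too likely to
the others, we obtain a label $K$ that has law exactly $(\alpha_i)$ and
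differs from $\widehat{K}$ with probability at most $JN^{-5}$.

For $|x|,|\mu|\leq N$ and $0\leq\tau\leq1/B_\sigma$, the function
$\tau(x-\mu)^2$ and its partial derivatives in $\mu$ and $\tau$ are
$O(N^2)$. Replacing $\widehat{\Theta}$ by $\Theta$, and then
$\widehat{K}$ by $K$, therefore changes the left side of \eqref{eq_one}
by $O(N^2\cdot N^{-5})$ each time. Thus, for a constant $c_1>0$,
\begin{align}
\EE\,d_\Theta(X,K)\leq1+\epsilon,\qquad
\epsilon=c_1N^{-3}\leq\tfrac12 .
\end{align}

\emph{Step 3: remove the excess distortion.}
Let $Z$ be an independent Gaussian variable with mean $0$ and variance
$B_\sigma/2$. Using an independent coin, set
\begin{align}
Y=\begin{cases}
X&\mbox{with probability }1-2\epsilon,\\
\mu_K+Z&\mbox{with probability }2\epsilon.
\end{cases}
\end{align}
Since $\sigma_K^2\geq B_\sigma$,
\begin{align}
\EE\,d_\Theta(Y,K)\leq(1-2\epsilon)(1+\epsilon)+\epsilon\leq1,
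\end{align}
so Lemma \ref{lem_feasible} applies to $(Y,K)$. Since $|\mu_i|\leq N$,
the law $R_i$ of $\mu_i+Z$ satisfies
\begin{align}
\label{eq_cost}
D(R_i\|P^\ast)=-H(P_Z)-\EE\ln P^\ast(\mu_i+Z)=O(N^2).
\end{align}
Consequently,
\begin{align}
E_b(\cD)&\stackrel{(a)}{\leq}D(P_Y\|P^\ast)\notag\\
&\stackrel{(b)}{\leq}(1-2\epsilon)D(Q\|P^\ast)
+2\epsilon\sum_i\alpha_iD(R_i\|P^\ast)\notag\\
&\stackrel{(c)}{\leq}D(Q\|P^\ast)+O(1/N),
\end{align}
where (a) is Lemma \ref{lem_feasible}, (b) is the convexity of
divergence applied to
$P_Y=(1-2\epsilon)Q+2\epsilon\sum_i\alpha_iR_i$, and (c) uses
\eqref{eq_cost}.

Together with Lemma \ref{lem_event}, this gives \eqref{eq_cell}.
\end{IEEEproof}

\begin{remark}
For $J=2$, \eqref{eq_exponent} is \cite[Theorem IV.3]{ma10}. That
theorem is written with a limit and a minimum, which agree with our
lower limit and infimum whenever they exist. Its assumption
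$\Theta^\ast\notin\cD$ is not needed. We have not assumed that $\cD$ is
closed or bounded, or that the class weights stay away from zero. The
power $16J$ has not been optimized.
\end{remark}

\begin{remark}
The sketch in \cite{ma10} arrives at a relaxed version of $\cF(\cD)$,
and removes the relaxation by an appeal to the continuity of entropy and
divergence. Step 3 takes the place of that appeal. It is the usual
device from convex optimization, associated with Slater's condition, of
mixing a nearly feasible point with a strictly feasible one. The lower
bound on the variances supplies the strictly feasible point
$\mu_K+Z$.
\end{remark}

\section{Conclusion}
\label{sec_conclusion}

We have given a self-contained proof of the error exponent bound of
\cite{ma10}, for i.i.d.\ Gaussian mixture samples and parameter sets
with variances bounded away from zero. The proof rests on the identity
\eqref{eq_one}: under any classification with positive class variances,
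the mean normalized distortion of the samples is one. Conditioning on a
small cell of parameters nearly preserves this identity, and a rare
replacement of the chosen sample removes the excess.

\end{document}
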